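\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\title{Optimal estimation and comparison of baseline functions in a non-sparse Cox model, with unlabelled high-dimensional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the baseline function of a Cox model with $p$ covariates, whose regression vector has bounded Euclidean norm and is otherwise arbitrary. The data are $n$ right-censored observations and a panel of $N$ covariate vectors without outcomes. The covariate law is unknown, sub-Gaussian and well conditioned, and censoring is independent of lifetimes and covariates. We construct an adaptive kernel estimator and prove a non-asymptotic oracle inequality in which the dimension costs $p/n^2+(p/N)\log(e+N/p)$. For $N\ge n^2\log n$ and $p\le n^2$, the minimax squared risk for a $\gamma$-H\"older baseline is of exact order $n^{-2\gamma/(2\gamma+1)}+p/n^2$. The one-dimensional rate thus persists up to $p\asymp n^{(2\gamma+2)/(2\gamma+1)}$, where the regression vector cannot be estimated. Under the same conditions, the minimax separation for testing whether two groups have proportional baselines is $n^{-2\gamma/(4\gamma+1)}+\sqrt p/n$. If censoring may depend even slightly on the covariates, no estimator is uniformly consistent once $p\ge n^{1+\eta}$, even for a known Gaussian design. Our procedures are not claimed to run in polynomial time.

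\medskip
\textit{Keywords:} Cox model; Baseline hazard; Non-sparse regression; Semi-supervised estimation; Goldenshluger and Lepski method; Minimax rates; $U$-statistics
\end{abstract}

\section{Introduction}

In the model of Cox (1972), a lifetime $T$ with covariates $Z\in\R^p$ has hazard
\begin{equation}\label{cox}
\lambda_0(t,Z)=\alpha_0(t)\exp(\beta_0^TZ).
\end{equation}
The vector $\beta_0$ ranks patients by risk. The baseline function $\alpha_0$ tells when the risk occurs, and is needed for statements about absolute risk or about the time course of a treatment effect.

The usual estimators of $\alpha_0$ go through $\beta_0$. If $Y(t)$ is the at-risk indicator, the observed failure times have sub-density $\alpha_0S$, where
\[
S(t)=\E[e^{\beta_0^TZ}Y(t)].
\]
The Breslow estimator, and its smoothed version in the manner of Ramlau-Hansen (1983), replace $S$ by an empirical mean evaluated at some $\hat\beta$. Guilloux, Lemler and Taupin (2015a) take the Lasso for $\hat\beta$ and choose the bandwidth by the method of Goldenshluger and Lepski (2011). Up to powers of $\log n$, the remainder in their oracle inequality is $C(s)\log(p)/n$, where $s$ is the number of non-zero coefficients. It comes from the $\ell_1$ error of the Lasso, of order $s\sqrt{\log(p)/n}$ (Huang et al., 2013). Guilloux et al.\ (2015b) treat model selection, and Fang, Ning and Liu (2017) give confidence intervals for the cumulative baseline, again under sparsity.

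These results need a consistent estimator of $\beta_0$, and none exists when $p\ge n$ and $\beta_0$ is unstructured. Non-sparse Cox regression has been analysed for Gaussian covariates and $p$ proportional to $n$ (Coolen et al., 2017; Ye, Zhang and Zhou, 2022), where the partial likelihood estimator is biased. This leaves open the question behind the work of Guilloux et al.: must the baseline pay for the error on $\beta_0$?

We show that it need not, provided that censoring is independent of the covariates and that covariates are recorded on a larger panel of individuals with no follow-up. Such panels are already used to calibrate the baseline when $\beta_0$ is given (Pal Choudhury et al., 2020). For an arbitrary well-conditioned sub-Gaussian covariate law, and a bounded but otherwise arbitrary $\beta_0$, we obtain the following.
\begin{itemize}
\item An oracle inequality in which a panel of size $N$ brings the price of dimension down to $p/n^2+(p/N)\log(e+N/p)$ (Theorem \ref{th:oracle}).
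\item For $N\ge n^2\log n$, the exact minimax rates for estimating the baseline and for comparing the baselines of two groups (Theorems \ref{th:minimax} and \ref{th:test}).
\item A proof that the condition on censoring cannot be relaxed to the conditional independence that suffices in the classical theory (Theorem \ref{th:cens}).
\end{itemize}

The closest results concern other models. In linear regression with known covariance, the explained variance can be estimated with squared error $1/n+p/n^2$ (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Kong and Valiant also treat logistic regression with Gaussian covariates. Chen, Liu and Mukherjee (2024) treat generalized linear models with $p\asymp n$, for Gaussian covariates, or for linear images of independent variables under a delocalization condition on the coefficients. In these settings the problem reduces to a few linear and quadratic forms of a moment vector. A general covariate law allows no such reduction.

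We therefore invert a nonlinear moment map in dimension $p+1$, although the moment vector is observed with an error of norm $\sqrt{p/n}$, which may be large. We use $U$-statistics of growing order, in the tradition of Robins et al.\ (2008). For a generic smooth functional the term of order $k$ can have variance $p^{k-1}/n^k$, and general theories such as that of Koltchinskii and Zhilova (2021) need $p<n$. Our main technical result, Lemma \ref{lem:key}, shows that here the variance is essentially $(\sqrt p/n)^k$, for every covariate law in our class. The reason is that the Schatten $4$-norm is stable under the operations that generate the derivatives of the inverse map.

Several tools are borrowed. We continue a Taylor series along a segment by a conformal map, as in Barvinok (2016). The panel enters through a minimum distance estimator in the spirit of Yatracos (1985), built on medians of means (see Lugosi and Mendelson, 2019). The lower bounds use the mixtures of Ingster (1993) and Ingster, Tsybakov and Verzelen (2010), the frailty effect of Vaupel, Manton and Stallard (1979), and moment matching in a hidden direction, as in Diakonikolas, Kane and Stewart (2017).

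Section \ref{sec:not} sets the framework and Section \ref{sec:est} defines the estimator. The risk bounds are in Section \ref{sec:bounds}, the comparison of two groups in Section \ref{sec:app}, and the proofs in Section \ref{sec:proofs}.

\section{Notations and preliminaries}\label{sec:not}

\subsection{Framework with censored data and a panel}

We observe $n\ge6$ independent copies $(X_i,\delta_i,Z_i)$ of $(X,\delta,Z)$, where $X=\min(T,C)$, $\delta=\mathbf 1\{T\le C\}$, and $T$ follows (\ref{cox}). We also observe an independent panel of $N$ copies of $Z$. The value $N=\infty$ means that the law of $Z$ is known. Put
\[
Y(t)=\mathbf 1\{X\ge t\},\quad \bar F(t)=\Pp(T\ge t),\quad G(t)=\Pp(C\ge t),\quad A_0(t)=\int_0^t\alpha_0 .
\]
Let $d=p+1$ and $W=(1,Z^T)^T\in\R^d$. Fix $\tau>0$ and $B\ge2$. Let $\mathcal P$ be the set of laws $Q$ on $\R^d$ such that, for all unit vectors $u$ and all $q\ge2$,
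\begin{equation}\label{subg}
\E_Q(u^TW)^2\ge B^{-2},\qquad (\E_Q|u^TW|^q)^{1/q}\le B\sqrt q .
\end{equation}

\begin{assumption}\label{ass}\

(i) The law $P$ of $W$ belongs to $\mathcal P$.

(ii) The Euclidean norm of $\beta_0$ is at most $B$.

(iii) $\alpha_0\le B$ on $[0,\tau]$ and $A_0(\tau)\ge\tau/B$.

(iv) The censoring time is independent of $(T,Z)$, and $G(\tau)\ge1/B$.
\end{assumption}

Condition (i) holds, with $B$ independent of $p$, for the standard Gaussian law and for the uniform law on $[-1,1]^p$ used in the simulations of Guilloux et al.\ (2015a). It is preserved, with a larger $B$, by well-conditioned linear maps and by any change of density bounded above and below. It implies that $\E Z$ has bounded norm, so that the reference profile $z=0$ is close to the centre of the population.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $\mathbb L^2([0,\tau])$, and $\|\cdot\|_\infty$ for the supremum norm on $[0,\tau]$ or $[0,1]$, according to the domain. The Sobolev space $H^1([0,1])$ is denoted by $\mathbb H$; recall that $\|g\|_\infty\le2\|g\|_{\mathbb H}$. The letter $U$ denotes a standard normal variable.

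The H\"older class $\Sigma(\gamma,L)$ consists of the functions on $[0,\tau]$ whose derivative of order $\lceil\gamma\rceil-1$ is H\"older with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$.

A $k$-linear map on $\R^e$ is identified with a linear map on $(\R^e)^{\otimes k}$, with Hilbert--Schmidt norm $\|\cdot\|_{\HS}$. For a smooth map $\Psi$ we write $\Psi_k(m)$ for its $k$th derivative at $m$ divided by $k!$. The Schatten $4$-norm of a matrix is $\|T\|_{S_4}=\|TT^T\|_{\HS}^{1/2}$. It dominates the operator norm, and $\|T'TT''\|_{S_4}\le\|T'\|_{\rm op}\|T\|_{S_4}\|T''\|_{\rm op}$.

Except when it denotes the censoring time, $C$ is a positive constant that may change from line to line, and so is $c$. These constants depend only on $B$, $\tau$ and, where they appear, the kernel and $\gamma,L,\eta$. They never depend on $n$, $N$ or $p$. By (\ref{subg}), $\E_Qe^{|\theta^TW|}$ is bounded uniformly over $Q\in\mathcal P$ and bounded $\theta$; we use this without comment.

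\section{Estimation procedure}\label{sec:est}

Guilloux et al.\ (2015a) analyse their estimator through a pseudo-estimator in which $S$ is known. We estimate $S$ directly and insert the result in that pseudo-estimator. The sample is split into disjoint parts $I_1,I_2,I_3$ of size $n'=\lfloor n/3\rfloor$.

\subsection{Preliminary estimation of $S$}

\subsubsection{Three identities}

Let $\theta_0=(\log A_0(\tau),\beta_0^T)^T$, so that $|\theta_0|\le R_0:=B+\log B+|\log\tau|$. With $a(t)=A_0(t)/A_0(\tau)$, we have $\Pp(T\ge t\mid Z)=\exp(-a(t)e^{\theta_0^TW})$. Define $\psi:\R\to(0,1)$ and $f:\R\to\mathbb H$ by
\[
\psi(v)=1-\exp(-e^v),\qquad f(v)(x)=\exp(v-xe^v),\quad x\in[0,1].
\]
For $Q\in\mathcal P$ put
\[
\Phi_Q(\theta)=\E_Q[W\psi(\theta^TW)],\qquad M_Q(\theta)=\E_Qf(\theta^TW),
\]
and let $M_0=M_P(\theta_0)$. Independence of the censoring gives
\begin{equation}\label{ident}
\E\Big[W\Big(1-\frac{Y(\tau)}{G(\tau)}\Big)\Big]=\Phi_P(\theta_0),\quad
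\bar F(t)=1-\int_0^{a(t)}M_0,\quad
S(t)=\frac{G(t)M_0(a(t))}{A_0(\tau)} .
\end{equation}
Since $|\theta_0^TW|\le C$ with probability at least $1/2$, we have $\bar F(\tau)\ge c$, $c\le M_0\le C$ and $|M_0'|\le C$. Hence $c_S\le S\le C_S$ on $[0,\tau]$, for positive constants computable from $B$ and $\tau$.

\subsubsection{Construction}

Put
\[
\eps_1^2=\frac1n+\frac d{n^2},\qquad \eps_2^2=\frac dN\log\Big(e+\frac Nd\Big),\qquad \eps^2=\eps_1^2+\eps_2^2,
\]
with $\eps_2=0$ if $N=\infty$. Let $c_0$ be a sufficiently small constant. If $\eps>c_0$ we set $\hat\theta=0$, $\hat A_\tau=1$, $\hat A=0$ and $\hat S=c_S$. Otherwise we proceed in five steps.

\paragraph{Step 1: marginal laws.} From $I_1$, compute the left-continuous Kaplan--Meier estimator $\hat F$ of $\bar F$ and the average $\bar Y$ of the $Y_i$. Let $\hat G$ be $\bar Y/\hat F$ truncated to $[1/B,1]$, with $0/0=1$.

\paragraph{Step 2: a working law.} If $N=\infty$, take $Q=P$. Otherwise, let $\mathcal G$ be the finite family of functions
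\[
w\mapsto u^Tw\,\psi(\theta^Tw),\qquad w\mapsto f(\theta^Tw)(x).
\]
Here $u$ runs through a minimal $1/2$-net of the unit sphere, and $\theta$ and $x$ run through minimal $\eps_2$-nets of $\{|\theta|\le R_0\}$ and $[0,1]$. Divide the panel into $\lceil8\log(|\mathcal G|/\eps_2^2)\rceil$ blocks of equal size, discarding the remainder. For $g\in\mathcal G$, let $\hat g$ be the median of the block averages of $g(W)$. Choose $Q\in\mathcal P$ that minimizes $\max_{g\in\mathcal G}|\E_Qg-\hat g|$ up to $\eps_2$. The vectors $(\E_Qg)_{g\in\mathcal G}$ form a bounded set, so $Q$ can be chosen measurably from a fixed finite subset of $\mathcal P$.

The empirical law of the panel could not be used in place of $Q$, because in general it violates (\ref{subg}).

\paragraph{Step 3: a smooth functional.} Let $\ell=\lceil\log(1/\eps_1)\rceil$ and $\sigma^2=1/(16\ell)$. For $g\in\{\psi,f\}$ define
\[
\tilde g(v)=\sum_{i=0}^{\ell-1}\frac{(-\sigma^2/2)^i}{i!}\,\E g^{(2i)}(v+\sigma U).
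\]
Put $\tilde\Phi(\theta)=\E_Q[W\tilde\psi(\theta^TW)]$ and $\tilde M(\theta)=\E_Q\tilde f(\theta^TW)$. Lemma \ref{lem:inv} gives a constant $R_1>R_0$ such that $\tilde\Phi$ is a diffeomorphism from $\{|\theta|<R_1\}$ onto its image. Let $\vartheta$ be its inverse, and set
\[
\Psi(m)=\big(\vartheta(m),\tilde M(\vartheta(m))\big)\in\R^d\times\mathbb H,\qquad m_*=\tilde\Phi(0).
\]

\paragraph{Step 4: a $U$-statistic.} The Taylor series of $\Psi$ at $m_*$ need not converge at the point of interest, so we reweight it. Let
\[
\kappa=\ell^{-4/5},\qquad \varphi(z)=-\kappa\log\big(1-(1-e^{-1-1/\kappa})z\big),\qquad z_0=\frac{1-e^{-1/\kappa}}{1-e^{-1-1/\kappa}},
\]
\[
D=\big\lceil2e^{1/\kappa}(1/\kappa+\ell+1)\big\rceil,\qquad w_k=\sum_{j=k}^Dz_0^j\,[z^j]\varphi(z)^k,
\]
where $[z^j]$ extracts the coefficient of $z^j$. As $\log D=O(\ell^{4/5})$, we have $D\le1/\eps_1\le n'$ for $c_0$ small. For $i\in I_2$ let $\xi_i=W_i(1-Y_i(\tau)/\hat G(\tau))$, and define
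\begin{equation}\label{ustat}
(\hat\theta,\hat M)=\sum_{k=0}^Dw_k\binom{n'}k^{-1}\sum_{\{i_1,\dots,i_k\}\subset I_2}\Psi_k(m_*)[\xi_{i_1}-m_*,\dots,\xi_{i_k}-m_*].
\end{equation}

\paragraph{Step 5: back to $S$.} Let $\log\hat A_\tau$ be the first coordinate of $\hat\theta$, truncated to $[-R_0,R_0]$. Let $\hat a(t)$ be the smallest minimizer over $x\in[0,1]$ of $|1-\int_0^x\hat M-\hat F(t)|$. Put $\hat A=\hat A_\tau\hat a$, and let $\hat S(t)$ be $\hat G(t)\hat M(\hat a(t))/\hat A_\tau$ truncated to $[c_S,C_S]$.

\begin{proposition}\label{prop}
Under Assumption \ref{ass},
\[
\E\|\hat S-S\|_\infty^2+\E\|\hat A-A_0\|_\infty^2+\sup_{|u|=1}\E\big[\{u^T(\hat\theta-\theta_0)\}^2\wedge1\big]\le C\eps^2 .
\]
\end{proposition}

In particular, if $N\ge n^2\log n$ and $p/n$ is bounded by any constant, the cumulative baseline and each single coefficient are estimated at rate $n^{-1/2}$.

\subsection{Estimation of $\alpha_0$}

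\subsubsection{Kernel estimator}

Let $K$ be a bounded function supported by $[0,1]$, with integral one. To avoid boundary bias we smooth towards the middle of the interval. For $h\le\tau/2$, let $K_h(t,x)$ be $h^{-1}K((x-t)/h)$ if $t\le\tau/2$, and $h^{-1}K((t-x)/h)$ otherwise. For $t\in[0,\tau]$ define
\[
\hat\alpha_h(t)=\frac1{n'}\sum_{i\in I_3:\,X_i\le\tau}\frac{\delta_iK_h(t,X_i)}{\hat S(X_i)},\qquad
\alpha_h(t)=\int_0^\tau K_h(t,x)\alpha_0(x)\,dx .
\]

\subsubsection{Adaptive selection of the bandwidth}

On the grid $\mathcal H_n=\{\tau2^{-j}:1\le j\le\log_2n\}$, we use the form of the Goldenshluger and Lepski rule studied by Lacour and Massart (2016):
\[
V(h)=\frac{24\int K^2}{c_S^2\,n'h},\qquad
\hat b(h)=\max_{h'\in\mathcal H_n,\,h'\le h}\big\{\|\hat\alpha_{h'}-\hat\alpha_h\|_2^2-V(h')\big\}_+,
\]
\[
\hat h=\mathop{\rm argmin}_{h\in\mathcal H_n}\{\hat b(h)+V(h)\}.
\]
The procedure uses $B$ and $\tau$, but not the smoothness of $\alpha_0$.

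\section{Non-asymptotic bounds for the kernel estimator}\label{sec:bounds}

\begin{theorem}\label{th:oracle}
Under Assumption \ref{ass}, for all $n\ge6$, $p\ge1$ and $1\le N\le\infty$,
\begin{align*}
\E\|\hat\alpha_{\hat h}-\alpha_0\|_2^2\le{}&C_0\min_{h\in\mathcal H_n}\Big\{\max_{h'\in\mathcal H_n,\,h'\le h}\|\alpha_{h'}-\alpha_0\|_2^2+V(h)\Big\}\\
&+C\Big\{\frac{\log n}n+\frac p{n^2}+\frac pN\log\Big(e+\frac Np\Big)\Big\},
\end{align*}
where $C_0$ is numerical and $C$ depends only on $B$, $\tau$ and $K$.
\end{theorem}

No sparsity index appears. The remainder tends to zero as soon as $n\gg\sqrt p$ patients are followed and $N\gg p$ individuals are profiled. The next theorem shows that the term $p/n^2$ is exact. Its suprema are over all models that satisfy Assumption \ref{ass} with $\alpha_0\in\Sigma(\gamma,L)$, and its infima are over all estimators.

\begin{theorem}\label{th:minimax}
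Let $\gamma,L>0$. For all $n\ge6$, $p\ge1$ and $n^2\log n\le N\le\infty$,
\begin{align*}
\inf_{\check\alpha}\sup\E\|\check\alpha-\alpha_0\|_2^2&\asymp1\wedge\Big(n^{-\frac{2\gamma}{2\gamma+1}}+\frac p{n^2}\Big),\\
\inf_{\check A}\sup\E\|\check A-A_0\|_\infty^2&\asymp1\wedge\Big(\frac1n+\frac p{n^2}\Big),
\end{align*}
with constants depending only on $B,\tau,\gamma,L$. The first rate is attained by $\hat\alpha_{\hat h}$ truncated to $[0,B]$, whenever $\int x^jK(x)dx=0$ for all integers $1\le j<\gamma$. The second is attained by $\hat A$. In contrast, $\inf_{\check\beta}\sup\E|\check\beta-\beta_0|^2\ge c$ if $p\ge n$. All three lower bounds hold when $Z$ is known to be standard Gaussian.
\end{theorem}

With a large panel, the baseline is thus estimated at the same rate as without covariates if and only if $p=O(n^{(2\gamma+2)/(2\gamma+1)})$. For a Lipschitz baseline this allows $p\asymp n^{4/3}$ covariates, all of them active.

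The classical theory only requires $T$ and $C$ to be independent given $Z$. In the present range of dimensions that is not enough.

\begin{theorem}\label{th:cens}
Fix $\eta\in(0,1)$. Consider the models (\ref{cox}) in which $Z$ is standard Gaussian, $|\beta_0|=1$, $T$ and $C$ are independent given $Z$, follow-up ends at $\tau$, and the conditional hazard of $C$ on $[0,\tau)$ lies in $[1-\eta,1+\eta]$. There is $b=b(\eta,\tau)>0$ with the following property. If $n\to\infty$ and $p\ge n^{1+\eta}$, then for any $N\le\infty$ and any tests of
\[
\alpha_0(t)=1\qquad\text{against}\qquad\alpha_0(t)=1+bt,
\]
the sum of the two maximal error probabilities has lower limit at least one. In particular, no estimator of $\alpha_0$ or $A_0$ is uniformly consistent.
\end{theorem}

Our results have three further limits. They concern one event per individual, rather than general counting processes. We do not determine the smallest panel size for which Theorem \ref{th:minimax} holds. Finally, we give no efficient algorithm for Steps 2 and 4.

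\section{Application to the comparison of two groups}\label{sec:app}

Guilloux et al.\ (2015a) fit a Cox model with $1000$ covariates to $142$ treated and $104$ untreated breast cancer patients, and compare the two estimated baselines graphically. We determine which differences in shape can be established by a test.

Consider two independent groups $g=1,2$, each with $n$ patients and its own panel of size $N$. Each satisfies Assumption \ref{ass}, with a baseline $\alpha^{(g)}\in\Sigma(\gamma,L)$. The regression vectors, covariate laws and censoring laws of the groups are unrelated. Define
\[
s_g=\alpha^{(g)}\Big/\int_0^\tau\alpha^{(g)},\qquad \varrho=\|s_1-s_2\|_2 .
\]
The hypothesis $\varrho=0$ says that, for every covariate profile, the hazard ratio between the groups is constant in time. It does not depend on the choice of reference profile.

\begin{theorem}\label{th:test}
In this setting, let $N\ge n^2\log n$ and
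\[
\varrho_n=n^{-\frac{2\gamma}{4\gamma+1}}+\frac{\sqrt p}n .
\]
For each $\eta\in(0,1)$ there are a constant $C$ and a test of $\varrho=0$ against $\varrho\ge C\varrho_n$, depending on $B,\tau,\gamma,L,\eta$, whose maximal error probabilities sum to at most $\eta$. Conversely, there is $c>0$ such that this sum is at least $1/2$ for every test of $\varrho=0$ against $\varrho\ge c(1\wedge\varrho_n)$.
\end{theorem}

The proof explains the term $\sqrt p/n$. A prognostic index of variance $c\sqrt p/n$, spread over all the covariates, cannot be reliably detected. It nevertheless removes the frailest patients first, and so imitates a decreasing baseline.

\section{Proofs}\label{sec:proofs}

We first give the lemmas behind the construction. We then deduce Theorem \ref{th:oracle} from Proposition \ref{prop}, and prove that proposition and the key lemma. The other theorems come last. In the lemmas, $\eps\le c_0$ with $c_0$ as small as needed, so that $\ell$ is as large as needed. All bounds are uniform in $Q\in\mathcal P$.

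\subsection{Intermediate lemmas}

\begin{lemma}\label{lem:panel}
With probability at least $1-\eps_2^2$,
\[
\sup_{|\theta|\le R_0}\big\{|\Phi_Q(\theta)-\Phi_P(\theta)|+\|M_Q(\theta)-M_P(\theta)\|_\infty\big\}\le C\eps_2 .
\]
\end{lemma}

\begin{proof}
Assume $N<\infty$. The usual volume bound and $\eps_2^2\ge d/N$ give
\[
\log(|\mathcal G|/\eps_2^2)\le Cd\log(1/\eps_2)\le CN\eps_2^2 .
\]
The number $k$ of blocks is therefore at most $N$, and each block has size at least $c/\eps_2^2$. Every $g\in\mathcal G$ has variance at most $C$. By Chebyshev's inequality, a block average is within $C\eps_2$ of $\E_Pg$ with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance with probability at least $1-e^{-k/8}\ge1-\eps_2^2/|\mathcal G|$. When this holds for all $g$, we get $\max_g|\E_Qg-\E_Pg|\le C\eps_2$, because $P$ is a candidate in Step 2.

The norm of a vector is at most twice its largest inner product with the $1/2$-net. Moreover, $\Phi_{Q'}(\theta)$ and $M_{Q'}(\theta)(x)$ are $C$-Lipschitz in $(\theta,x)$ for every $Q'\in\mathcal P$, by the Cauchy--Schwarz inequality and (\ref{subg}). This extends the bound from the nets to all $\theta$ and $x$.
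\end{proof}

\begin{lemma}\label{lem:smooth}
For $g\in\{\psi,f\}$ and $v\in\R$,
\begin{align}
\|g^{(j)}(v)\|&\le Cj!\,e^{2|v|}&&(j\ge0),\label{sm0}\\
\|\tilde g^{(j)}(v)-g^{(j)}(v)\|&\le C\eps_1e^{2|v|}&&(j=0,1,2),\label{sm1}\\
\|\tilde g^{(j)}(v)\|&\le C\sqrt{j!}\,\sigma^{-j}e^{2|v|}&&(j\ge0).\label{sm2}
\end{align}
\end{lemma}

\begin{proof}
On the strip $|{\rm Im}\,v|\le1$ we have ${\rm Re}\,e^v>0$. Thus $g$ is holomorphic there, with norm at most $2e^{2|{\rm Re}\,v|}$, and Cauchy's formula gives (\ref{sm0}).

The function $s\mapsto\E g^{(j)}(v+\sqrt sU)$ has $i$th derivative $2^{-i}\E g^{(j+2i)}(v+\sqrt sU)$. Hence $\tilde g^{(j)}(v)$ is its Taylor polynomial of degree $\ell-1$ at $s=\sigma^2$, evaluated at $s=0$. Since $(j+2\ell)!\le2^{j+2\ell}j!(2\ell)!$ and $(2\ell)!/\ell!\le(2\ell)^\ell$, the remainder is at most
\[
Ce^{2|v|}(\sigma^2/2)^\ell(j+2\ell)!/\ell!\le C2^jj!\,e^{2|v|}(4\sigma^2\ell)^\ell=C2^jj!\,e^{2|v|}4^{-\ell}.
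\]
This proves (\ref{sm1}).

Finally, $g_*=\sum_{i<\ell}(-\sigma^2/2)^ig^{(2i)}/i!$ has norm at most $Ce^{2|v|}\sum_i16^{-i}$. Gaussian integration by parts gives $\tilde g^{(j)}(v)=\sigma^{-j}\E[g_*(v+\sigma U){\rm He}_j(U)]$, where the Hermite polynomial satisfies $\E\,{\rm He}_j(U)^2=j!$. The Cauchy--Schwarz inequality gives (\ref{sm2}).
\end{proof}

By (\ref{sm1}), on any ball of constant radius,
\begin{equation}\label{close}
|\tilde\Phi(\theta)-\Phi_Q(\theta)|+\|\nabla\tilde\Phi(\theta)-\nabla\Phi_Q(\theta)\|_{\rm op}+\|\tilde M(\theta)-M_Q(\theta)\|_{\mathbb H}\le C\eps_1 .
\end{equation}

\begin{lemma}\label{lem:inv}
There are constants $R_1>R_0$ and $c_1>0$ such that $\nabla\tilde\Phi(\theta)\succeq cI$ for $|\theta|\le R_1$, and such that the image of $\{|\theta|<R_1\}$ under $\tilde\Phi$ contains
\[
\mathcal M=\big\{m:\ {\rm dist}\big(m,{\rm conv}\{\Phi_Q(\theta'):|\theta'|\le R_0\}\big)\le c_1\big\}.
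\]
The set $\mathcal M$ is convex, contains $m_*$, and has diameter at most $C$. The inverse $\vartheta$ is smooth and $C$-Lipschitz.
\end{lemma}

\begin{proof}
For a unit vector $u$, the Paley--Zygmund inequality and (\ref{subg}) give $Q(|u^TW|\ge1/(2B))\ge c_2>0$. For $|\theta|\le R$, the variable $|\theta^TW|$ exceeds some $C(R)$ with probability at most $c_2/2$. Hence, for every positive continuous function $g$,
\begin{equation}\label{small}
\E_Q[|u^TW|^jg(\theta^TW)]\ge c(g,R)>0,\qquad j=1,2,\quad|\theta|\le R .
\end{equation}
For $y\in(0,1)$ and $v\in\R$ we have $v(\psi(v)-y)\ge|v|\min(y,1-y)-1$. Apply this with $v=\theta^TW$ and $y=\psi(\theta'^TW)$, where $|\theta'|\le R_0$. Then (\ref{small}) gives
\[
\theta^T(\Phi_Q(\theta)-\Phi_Q(\theta'))\ge c_3|\theta|-1\qquad\text{for all }\theta .
\]
Take $R_1=\max(3/c_3,2R_0)$ and $c_1=1/R_1$. For $m\in\mathcal M$ and $|\theta|=R_1$ we obtain $\theta^T(\Phi_Q(\theta)-m)\ge1$, and so $\theta^T(\tilde\Phi(\theta)-m)>0$ by (\ref{close}).

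The bound on $\nabla\tilde\Phi$ follows from (\ref{close}) and from (\ref{small}) with $g=\psi'$. Thus $\tilde\Phi-m$ is the gradient of a strongly convex function on the closed ball, and it points outwards on the boundary. The minimum is interior and solves $\tilde\Phi(\theta)=m$. Strong convexity and the inverse function theorem give the claims on $\vartheta$. Lastly, $|\Phi_Q|\le C$, and $m_*\in\mathcal M$ by (\ref{close}).
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\mathcal D=\{z\in\mathbb C:{\rm dist}(z,[0,1])<2\kappa\}$. If $g$ is holomorphic on $\mathcal D$ with values in a complex Hilbert space, then
\[
\Big\|\sum_{k=0}^Dw_k\frac{g^{(k)}(0)}{k!}-g(1)\Big\|\le\eps_1\sup_{\mathcal D}\|g\| .
\]
\end{lemma}

\begin{proof}
On the unit disc, $-\kappa\log2<{\rm Re}\,\varphi<1+\kappa$ and $|{\rm Im}\,\varphi|<\kappa\pi/2$, so $\varphi$ takes its values in $\mathcal D$. Also $\varphi(0)=0$, $\varphi(z_0)=1$ and $1-z_0\ge e^{-1/\kappa}/2$. The sum in the statement is the Taylor polynomial of degree $D$ of $g\circ\varphi$, evaluated at $z_0$. The Taylor coefficients of $g\circ\varphi$ have norm at most $\sup\|g\|$, and
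\[
\frac{z_0^{D+1}}{1-z_0}\le2e^{1/\kappa}\exp(-De^{-1/\kappa}/2)\le e^{-\ell}\le\eps_1 .\qedhere
\]
\end{proof}

For a unit vector $u$, let $\Psi^u=(u^T\vartheta,\tilde M\circ\vartheta)$, with values in the Hilbert space $\R\times\mathbb H$. The following key lemma is proved in Section \ref{sec:key}.

\begin{lemma}\label{lem:key}
For $m\in\mathcal M$,
\[
\|\Psi^u(m)\|+\|\Psi^u_1(m)\|_{\HS}\le C,\qquad\|\Psi^u_2(m)\|_{\HS}\le C\sqrt d .
\]
For every $k\ge1$ and every matrix $\Lambda$ with $d$ rows,
\begin{equation}\label{keybound}
\|\Psi^u_k(m)\Lambda^{\otimes k}\|_{\HS}\le\big(C\ell^{3/4}\|\Lambda\|_{S_4}\big)^k .
\end{equation}
\end{lemma}

\subsection{Proof of the oracle inequality in Theorem \ref{th:oracle}}

We condition on $\hat S$, which is independent of $I_3$. Write $\hat\alpha_h=\alpha_0+r_h+\nu_h$, where $\nu_h$ is centred and $r_h$ is not random. The mean of $\hat\alpha_h(t)$ is $\int K_h(t,x)(\alpha_0S/\hat S)(x)dx$, so
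\begin{equation}\label{bias}
\|r_h\|_2^2\le2\|\alpha_h-\alpha_0\|_2^2+C\|\hat S-S\|_\infty^2 .
\end{equation}
Let $\zeta_i=\delta_i\mathbf 1\{X_i\le\tau\}K_h(\cdot,X_i)/\hat S(X_i)$ and $v_h=V(h)/12$. Then $\|\zeta_i\|_2^2\le n'v_h$, and so $\E\|\nu_h\|_2^2\le v_h$.

For $i\ne j$ we have $|\langle\zeta_i,\zeta_j\rangle|\le C/h$. This product vanishes unless $X_i,X_j$ are failure times in $[0,\tau]$ within $2h$ of each other, an event of probability at most $Ch$. Hence $\E\langle\zeta_i,\zeta_j\rangle^2\le C/h$. The same bound holds after centring, because the covariance operator is dominated by the second moment operator. Separating the diagonal and off-diagonal terms of $\|\nu_h\|_2^2$, and using $nh\ge\tau$, we get
\[
\Var\|\nu_h\|_2^2\le\frac C{n^3h^2}+\frac C{n^2h}\le\frac C{n^2h}.
\]
Since $(y-v)_+\le y^2/v$ for $v>0$, it follows that
\begin{equation}\label{dev}
\E(\|\nu_h\|_2^2-2v_h)_+\le v_h^{-1}\Var\|\nu_h\|_2^2\le C/n .
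\end{equation}

Fix $h\in\mathcal H_n$. By the definitions of $\hat b$ and $\hat h$,
\[
\|\hat\alpha_{\hat h}-\hat\alpha_h\|_2^2\le\hat b(h\vee\hat h)+V(h\wedge\hat h)\le2\{\hat b(h)+V(h)\}.
\]
For $h'\le h$ we have $V(h')\ge6v_{h'}+6v_h$, and therefore
\[
\hat b(h)\le12\max_{h'\le h}\|r_{h'}\|_2^2+6\sum_{h'\in\mathcal H_n}(\|\nu_{h'}\|_2^2-2v_{h'})_+ .
\]
Also $\E\|\hat\alpha_h-\alpha_0\|_2^2\le\|r_h\|_2^2+v_h$. Combine these bounds with (\ref{bias}), (\ref{dev}) and $|\mathcal H_n|\le\log_2n$. Integrating over $\hat S$ with Proposition \ref{prop} ends the proof. \qed

\subsection{Proof of Proposition \ref{prop}}

The three losses are bounded, so we may assume $\eps\le c_0$.

\paragraph{Marginal laws.} The inequality of Bitouz\'e, Laurent and Massart (1999) states that, for a numerical constant $C_*$ and all $x>0$,
\[
\Pp\Big(\sqrt{n'}\sup_tG(t)|\hat F(t)-\bar F(t)|>x\Big)\le2.5\exp(-2x^2+C_*x).
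\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\|\bar Y-G\bar F\|_\infty^2\le C/n$. Since $G$ and $\bar F$ are bounded below on $[0,\tau]$, the error $e_1=\|\hat F-\bar F\|_\infty+\|\hat G-G\|_\infty$ satisfies $\E e_1^2\le C/n$.

Let $\Omega$ be the event on which the bound of Lemma \ref{lem:panel} holds and $e_1$ is below a small constant. Then $\Pp(\Omega^c)\le C\eps^2$, so it suffices to work on $\Omega$, conditionally on $I_1$ and the panel. The $\xi_i$ are then i.i.d., with covariance at most $CI$ and mean
\[
m=\Phi_P(\theta_0)+\Big(1-\frac{G(\tau)}{\hat G(\tau)}\Big)\E_P[W(1-\psi(\theta_0^TW))].
\]
Thus $|m-\Phi_Q(\theta_0)|\le C(e_1+\eps_2)\le c_1$, and $m\in\mathcal M$. By Lemmas \ref{lem:panel} and \ref{lem:inv}, (\ref{close}), and the Lipschitz continuity of $M_Q$,
\begin{equation}\label{target}
|\vartheta(m)-\theta_0|+\|\tilde M(\vartheta(m))-M_0\|_\infty\le C(e_1+\eps).
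\end{equation}
We now show that, for every unit vector $u$,
\begin{equation}\label{goal}
\E\|(u^T\hat\theta,\hat M)-\Psi^u(m)\|^2\le C\eps_1^2 .
\end{equation}

\paragraph{Continuation along a segment.} Put $\Delta=m-m_*$ and $m_t=m_*+t\Delta$, which lies in $\mathcal M$ for $t\in[0,1]$. The $i$th derivative of $t\mapsto\Psi^u_j(m_t)$, divided by $i!$, is
\begin{equation}\label{coef}
\binom{i+j}j\Psi^u_{i+j}(m_t)[\Delta^{\otimes i},\,\cdot\,].
\end{equation}
The $d\times(d+1)$ matrix $\Lambda=(\Delta,\ d^{-1/4}I_d)$ satisfies $\|\Lambda\|_{S_4}\le|\Delta|+1\le C$. The tensor $d^{-j/4}\Psi^u_{i+j}(m_t)[\Delta^{\otimes i},\cdot]$ is a sub-array of $\Psi^u_{i+j}(m_t)\Lambda^{\otimes(i+j)}$. By Lemma \ref{lem:key}, the Hilbert--Schmidt norm of (\ref{coef}) is therefore at most
\[
Cd^{j/4}(C\ell^{3/4})^{i+j}\le Cd^{j/4}(4\kappa)^{-i-j},
\]
uniformly in $t\in[0,1]$. So $t\mapsto\Psi^u_j(m_t)$ is analytic, and its Taylor series extend it holomorphically to $\mathcal D$ with norm at most $Cd^{j/4}(4\kappa)^{-j}$. Write $\Psi_j^u(m_z)$ for this extension. As $|z|\le4$ on $\mathcal D$, the function $g_j(z)=z^j\Psi^u_j(m_z)$ satisfies
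\begin{equation}\label{gj}
\sup_{\mathcal D}\|g_j\|_{\HS}\le C(d^{1/4}/\kappa)^j .
\end{equation}

Consider the polynomial $\Pi(y)=\sum_{k\le D}w_k\Psi^u_k(m_*)[(y-m_*)^{\otimes k}]$. By (\ref{coef}) at $t=0$,
\[
\Pi_j(m)=\sum_{k=j}^Dw_k\binom kj\Psi^u_k(m_*)[\Delta^{\otimes(k-j)},\,\cdot\,]=\sum_{k=0}^Dw_k\frac{g_j^{(k)}(0)}{k!}.
\]
Lemma \ref{lem:sum} and (\ref{gj}) now give
\begin{equation}\label{approx}
\|\Pi_j(m)-\Psi^u_j(m)\|_{\HS}\le C\eps_1(d^{1/4}/\kappa)^j,\qquad0\le j\le D .
\end{equation}

\paragraph{Bias and variance.} Substitute $\xi_i-m_*=\Delta+(\xi_i-m)$ in (\ref{ustat}) and expand. This gives the Hoeffding decomposition
\[
(u^T\hat\theta,\hat M)=\sum_{j=0}^D\binom{n'}j^{-1}\sum_{\{i_1,\dots,i_j\}\subset I_2}\Pi_j(m)[\xi_{i_1}-m,\dots,\xi_{i_j}-m].
\]
The bias is at most $C\eps_1$, by (\ref{approx}) with $j=0$. Terms with different index sets are orthogonal, and a term of order $j$ has second moment at most $C^j\|\Pi_j(m)\|_{\HS}^2$. Since $\binom{n'}j\ge(n'/j)^j$, the variance is at most
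\[
\sum_{j=1}^D(Cj/n)^j\|\Pi_j(m)\|_{\HS}^2 .
\]
Recall that $\sqrt d/n\le\eps_1$. By Lemma \ref{lem:key} and (\ref{approx}), the terms $j=1,2$ contribute at most
\[
C\Big(\frac1n+\frac{\eps_1^3}{\kappa^2}+\frac d{n^2}+\frac{\eps_1^4}{\kappa^4}\Big)\le C\eps_1^2 .
\]
By (\ref{gj}) and (\ref{approx}), the other terms contribute at most $C\sum_{j\ge3}(CD\kappa^{-2}\eps_1)^j$. Now $\log(D\kappa^{-2})=O(\ell^{4/5})$, so $CD\kappa^{-2}\le\eps_1^{-1/3}$ when $c_0$ is small. The last sum is then at most $C\eps_1^2$, which proves (\ref{goal}).

\paragraph{Conclusion.} Inequalities (\ref{target}) and (\ref{goal}) give the claim on $\hat\theta$, hence $\E|\hat A_\tau-A_0(\tau)|^2\le C\eps^2$. They also give $\E[e_2^2\mathbf 1_\Omega]\le C\eps^2$, where $e_2=\|\hat M-M_0\|_\infty$. By (\ref{ident}), the criterion defining $\hat a(t)$ is at most $e_1+e_2$ at $x=a(t)$. Thus $|\int_{a(t)}^{\hat a(t)}M_0|\le2(e_1+e_2)$. Since $M_0\ge c$ and $|M_0'|\le C$,
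\[
\|\hat a-a\|_\infty+\|\hat M\circ\hat a-M_0\circ a\|_\infty\le C(e_1+e_2).
\]
The claims on $\hat A$ and $\hat S$ follow from $A_0=A_0(\tau)a$ and the last identity in (\ref{ident}). \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:key}

Let $W,W'$ be independent with law $Q$, and write $\|\cdot\|_{L^q}$ for the corresponding moment norms.

\paragraph{Two tensor inequalities.} For a $d\times d$ matrix $\Gamma$ and $q\ge2$,
\begin{equation}\label{bilin}
\|W^T\Gamma W'\|_{L^q}\le B\sqrt q\,\big\||\Gamma W'|\big\|_{L^q}\le B^2q\|\Gamma\|_{\HS}.
\end{equation}
The first step is (\ref{subg}) conditionally on $W'$. The second is Minkowski's inequality in $L^{q/2}$, applied to the sum of the squared coordinates of $\Gamma W'$.

Let $T_1,\dots,T_j$ be matrices with $d$ rows, and put $\omega(W)=T_1^TW\otimes\dots\otimes T_j^TW$. Then $\langle\omega(W),\omega(W')\rangle=\prod_iW^TT_iT_i^TW'$. H\"older's inequality and (\ref{bilin}) with $q=4j$ give
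\[
\|\langle\omega(W),\omega(W')\rangle\|_{L^4}\le\varpi^2,\qquad\text{where }\varpi=(2B\sqrt j)^j\prod_{i=1}^j\|T_i\|_{S_4}.
\]
For a function $g$ with values in a Hilbert space, it follows that
\begin{equation}\label{tens1}
\|\E[g(W)\omega(W)^T]\|_{\HS}^2=\E\big[\langle g(W),g(W')\rangle\langle\omega(W),\omega(W')\rangle\big]\le\|g\|_{L^4}^2\varpi^2 .
\end{equation}
For real $g$, let $T=\E[g(W)W\omega(W)^T]$. If $\|\Gamma\|_{\HS}\le1$, then H\"older's inequality with exponents $4,4,2$ and (\ref{bilin}) give
\[
\langle\Gamma,TT^T\rangle_{\HS}=\E\big[g(W)g(W')\langle\omega(W),\omega(W')\rangle\,W^T\Gamma W'\big]\le2B^2\|g\|_{L^4}^2\varpi^2 .
\]
Taking the supremum over $\Gamma$, we obtain
\begin{equation}\label{tens2}
\|\E[g(W)W\omega(W)^T]\|_{S_4}\le\sqrt2B\|g\|_{L^4}\,\varpi .
\end{equation}
The same norm appears on both sides of (\ref{tens2}), with no factor depending on $d$. This allows us to iterate it.

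\paragraph{A recursion.} By homogeneity, assume $\|\Lambda\|_{S_4}=1$. Let $\theta=\vartheta(m)$ and $H=\nabla\tilde\Phi(\theta)\succeq cI$. Let $\Theta_k$ and $\Xi_k$ be the symmetric Taylor coefficients at $y=0$ of $\vartheta(m+\Lambda y)$ and $\tilde M(\vartheta(m+\Lambda y))$. Each $\Theta_k$ is a matrix with $d$ rows, and $\Psi^u_k(m)\Lambda^{\otimes k}=(u^T\Theta_k,\Xi_k)$.

For positive integers $\mathbf k=(k_1,\dots,k_j)$, put $\omega_{\mathbf k}=\Theta_{k_1}^TW\otimes\dots\otimes\Theta_{k_j}^TW$. Let $\mathrm{Sym}$ be the orthogonal projection onto symmetric tensors. Identifying coefficients in $\tilde\Phi(\vartheta(m+\Lambda y))=m+\Lambda y$ gives $\Theta_1=H^{-1}\Lambda$ and, for $k\ge2$,
\[
\Theta_k=-H^{-1}\sum_{j=2}^k\frac1{j!}\sum_{k_1+\dots+k_j=k}\E\big[\tilde\psi^{(j)}(\theta^TW)\,W\omega_{\mathbf k}^T\big]\,\mathrm{Sym}.
\]
In the same way, for $k\ge1$,
\[
\Xi_k=\sum_{j=1}^k\frac1{j!}\sum_{k_1+\dots+k_j=k}\E\big[\tilde f^{(j)}(\theta^TW)\,\omega_{\mathbf k}^T\big]\,\mathrm{Sym}.
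\]
Differentiation under the expectations is justified by (\ref{sm2}). Define
\[
b_j=\frac{(2B\sqrt j)^j}{j!}\big(\|\tilde\psi^{(j)}(\theta^TW)\|_{L^4}+\|\tilde f^{(j)}(\theta^TW)\|_{L^4}\big).
\]
By (\ref{sm0}) and (\ref{sm1}), $b_1+b_2\le C$. By (\ref{sm2}) and $j^j\le e^jj!$, we have $b_j\le(C\sqrt\ell)^j$ for all $j\ge1$. With $t_k=\|\Theta_k\|_{S_4}$, inequalities (\ref{tens1}) and (\ref{tens2}) give a constant $C_1$ such that $t_1\le C_1$ and
\begin{equation}\label{rec}
t_k\le C_1\sum_{j\ge2}b_j\!\sum_{k_1+\dots+k_j=k}\prod_it_{k_i}\quad(k\ge2),\qquad
\|\Xi_k\|_{\HS}\le\sum_{j\ge1}b_j\!\sum_{k_1+\dots+k_j=k}\prod_it_{k_i}.
\end{equation}

\paragraph{Solution of the recursion.} Let $\rho=c\ell^{-3/4}$. If $c$ is small enough,
\[
\sum_{j\ge2}b_j(2C_1\rho)^j\le C\rho^2+C\ell^{3/2}\rho^3\le\rho .
\]
By (\ref{rec}), the sums $x_k=\sum_{i\le k}t_i\rho^i$ satisfy $x_k\le C_1\rho+C_1\sum_{j\ge2}b_jx_{k-1}^j$. By induction, $x_k\le2C_1\rho$ for all $k$. Then $\sum_{k\ge1}\|\Xi_k\|_{\HS}\rho^k\le\sum_{j\ge1}b_j(2C_1\rho)^j\le C\rho$. Since $|u^T\Theta_k|\le t_k$, this proves (\ref{keybound}).

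For $k=2$, (\ref{rec}) gives $t_2+\|\Xi_2\|_{\HS}\le C$. Taking $\Lambda=d^{-1/4}I_d$, we get $\|\Psi_2^u(m)\|_{\HS}\le C\sqrt d$.

For $k=1$, we have $\Psi^u_1(m)=(u^T,\E[\tilde f'(\theta^TW)W^T])H^{-1}$. By (\ref{subg}), $|\E[g(W)W]|^2\le2B^2\E g(W)^2$ for real $g$. Summing this over the coordinates of $\tilde f'$ in an orthonormal basis of $\mathbb H$ gives $\|\Psi_1^u(m)\|_{\HS}\le C$. Finally, $\|\Psi^u(m)\|\le C$ because $|\theta|\le R_1$. \qed

\subsection{Proof of Theorem \ref{th:minimax}}\label{sec:lower}

If $N\ge n^2\log n$, then $\eps_2^2\le Cp/n^2$. Under the moment condition on $K$, Taylor's formula gives $\|\alpha_h-\alpha_0\|_2\le Ch^\gamma$. The upper bounds follow from Proposition \ref{prop} and from Theorem \ref{th:oracle} with $h\asymp n^{-1/(2\gamma+1)}$.

For the lower bounds, let $Z$ be standard Gaussian and let the censoring time equal $\tau$. The panel is then uninformative. We use Le Cam's method and Assouad's lemma (Tsybakov, 2009, Chapter 2). We also use the following consequence of the Hermite expansion. If $g(U)$ is orthogonal to all polynomials in $U$ of degree at most $k$, then for unit vectors $v,v'$,
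\begin{equation}\label{mehler}
|\E[g(v^TZ)g(v'^TZ)]|\le|v^Tv'|^{k+1}\,\E g(U)^2 .
\end{equation}
Let $\pi$ be the uniform law on $\{\pm p^{-1/2}\}^p$. Under $\pi\otimes\pi$, Hoeffding's inequality gives $\Pp(|v^Tv'|>x)\le2e^{-px^2/2}$.

\paragraph{The term $p/n^2$.} For $0<r\le1$, define
\[
\alpha^{[r]}(t)=\frac{\E\exp(rU-te^{rU})}{\E\exp(-te^{rU})}=1+r^2\Big(\frac12-t\Big)+O(r^4).
\]
This function is smooth in $(r,t)\in[-1,1]\times[0,\tau]$ and even in $r$. The expansion is therefore uniform in $t$, and for small $r$ the function lies in $\Sigma(\gamma,L)$ and satisfies Assumption \ref{ass}(iii).

We compare the model $(\alpha_0,\beta_0)=(\alpha^{[r]},0)$ with the mixture of the models $(1,rv)$, $v\sim\pi$. In the latter, given $v^TZ=y$, the time $X$ has density $q(t\mid ry)=\exp(ry-te^{ry})$ on $[0,\tau)$ and an atom $q(\tau\mid ry)=\exp(-\tau e^{ry})$. In the former, $X$ is independent of $Z$ with density $\bar q(t)=\E q(t\mid rU)\ge c$. Since $|q(t\mid ry)-q(t\mid0)|\le Cr|y|e^{2|y|}$, we have $\Var q(t\mid rU)\le Cr^2$. By (\ref{mehler}) with $k=0$, the $\chi^2$ divergence of the mixture from the first model satisfies
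\[
1+\chi^2\le\E(1+Cr^2|v^Tv'|)^n\le\E\exp(Cnr^2|v^Tv'|).
\]
This is at most $2$ if $r^2=c(1\wedge\sqrt p/n)$ with $c$ small. The total variation distance is then at most $1/2$. The two baselines differ by at least $cr^2$ in $\|\cdot\|_2$, and their primitives by at least $cr^2$ in $\|\cdot\|_\infty$. Both risks are thus at least $c(1\wedge p/n^2)$.

\paragraph{The classical terms.} Take $\beta_0=0$. Comparing the constant baselines $1$ and $1+c/\sqrt n$ gives the term $1/n$.

Next, let $\phi\ne0$ be smooth, supported in $(0,1)$, with integral zero. For a large integer $J$ and $\zeta\in\{\pm1\}^J$, let $\alpha^\zeta$ be the hazard on $[0,\tau]$ of the density
\begin{equation}\label{cube}
e^{-t}+\lambda\sum_{j=1}^J\zeta_j\phi_j(t),\qquad\phi_j(t)=\phi(Jt/\tau-j+1),\quad\lambda=cJ^{-\gamma}.
\end{equation}
The survival function is $e^{-t}+O(\lambda/J)$, and equals $e^{-t}$ at the ends of each of the $J$ cells. Hence
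\[
\alpha^\zeta=1+\lambda e^t\sum_j\zeta_j\phi_j+O(\lambda/J),\qquad\int_0^\tau\alpha^\zeta=\tau,
\]
and the restriction of $\alpha^\zeta$ to cell $j$ depends only on $\zeta_j$. The perturbation in (\ref{cube}) and its primitive have H\"older norms of order $c$. Thus $\alpha^\zeta$ is admissible for small $c$.

Changing one sign changes $\alpha^\zeta$ by at least $c\lambda^2/J$ in squared norm, at a Kullback divergence of at most $Cn\lambda^2/J$. With $J\asymp n^{1/(2\gamma+1)}$, Assouad's lemma gives the term $n^{-2\gamma/(2\gamma+1)}$.

\paragraph{The regression vector.} For $\alpha_0=1$ and $|\beta|=|\beta'|=1$, the Kullback divergence for one observation is at most
\[
\tau\,\E\big[e^{\beta^TZ}\{e^{(\beta'-\beta)^TZ}-1-(\beta'-\beta)^TZ\}\big]\le C|\beta-\beta'|^2 .
\]
Neighbouring points of $\{\pm p^{-1/2}\}^p$ are thus at divergence at most $Cn/p\le C$ for the whole sample. Assouad's lemma gives the last claim. \qed

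\subsection{Proof of Theorem \ref{th:cens}}

Fix an integer $k_0$ with $(k_0+1)\eta>4$. We build two models in which $\beta_0=v$ and the law of $(X,\delta)$ given $Z$ depends only on $y=v^TZ$. We write $q^j_t(y)=\Pp(X\ge t\mid v^TZ=y)$ in model $j$.

\paragraph{Matching the moments.} In model $0$, the baseline $\alpha^0$ and the censoring hazard both equal one, so that $q^0_t(y)=\exp(-te^y-t)$. In model $1$ we take $\alpha^1(t)=1+bt$ and
\[
q_t^1=\bar q_t+h_t,\qquad\bar q_t(y)=\exp\{-(t+bt^2/2)e^y-t\}.
\]
Here $h_t$ vanishes outside $[0,1]$, and on $[0,1]$ it is a linear combination of the functions $y^k$ and $y^ke^y$, $0\le k\le k_0$. These functions are linearly independent on $[0,1]$, so their Gram matrix for the Gaussian weight is invertible. There is thus a unique such $h_t$ for which
\begin{equation}\label{match}
\E[U^kq^1_t(U)]=\E[U^kq^0_t(U)],\qquad\alpha^1(t)\E[U^ke^Uq^1_t(U)]=\E[U^ke^Uq^0_t(U)]
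\end{equation}
for all $k\le k_0$. Its coefficients are smooth in $(t,b)\in[0,\tau]\times[0,1]$, and vanish if $t=0$ or $b=0$. Hence $h_0=0$ and $|h_t|+|\partial_th_t|\le Cb$.

Define the censoring hazard of model $1$ as $1-\partial_t\log(1+h_t/\bar q_t)$. Since $\bar q_t\ge c$ on $[0,1]$, it lies in $[1-\eta,1+\eta]$ for small $b$. With this choice, $q_t^1$ is indeed the at-risk probability.

In model $j$, the outcome $x=(X,\delta)$ has a conditional density $p^j(x\mid y)$ given by
\[
\alpha^j(t)e^yq_t^j(y),\qquad-\partial_tq_t^j(y)-\alpha^j(t)e^yq^j_t(y),\qquad q_\tau^j(y),
\]
for a failure at $t$, a censoring at $t<\tau$, and a censoring at $\tau$ respectively. Rescale these densities so that the dominating measure $\mu$ is a probability. Then $p^j(x\mid y)\le C(1+e^y)$. By (\ref{match}) and its derivative in $t$, the difference $g(x,y)=p^1(x\mid y)-p^0(x\mid y)$ is orthogonal, for each $x$, to the polynomials of degree at most $k_0$ in $y$.

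\paragraph{Changing one observation at a time.} Draw $v\sim\pi$. Let $\mathbf P_i$ be the law of the sample when its first $i$ observations follow model $1$ and the others follow model $0$. Let $O$ denote all observations except the $i$th. The pair $(v,O)$ has the same law under $\mathbf P_{i-1}$ and $\mathbf P_i$. With $\nu=\mu\otimes\mathcal N(0,I_p)$,
\[
\|\mathbf P_i-\mathbf P_{i-1}\|_{TV}=\frac12\,\E\int\big|\E[g(x,v^Tz)\mid O]\big|\,\nu(dx,dz).
\]
Let $v,v'$ be independent draws from the conditional law of $v$ given $O$. The Cauchy--Schwarz inequality and (\ref{mehler}) give
\begin{equation}\label{hybrid}
\|\mathbf P_i-\mathbf P_{i-1}\|_{TV}\le C\big(\E|v^Tv'|^{k_0+1}\big)^{1/2}.
\end{equation}

Let $L_v$ be the density of $O$ given $v$ with respect to $\nu^{\otimes(n-1)}$, and let $\bar L=\int L_v\,\pi(dv)$. The triple $(v,v',O)$ has density $L_vL_{v'}/\bar L$ with respect to $\pi\otimes\pi\otimes\nu^{\otimes(n-1)}$. The event $\{\bar L(O)<e^{-n}\}$ has probability at most $e^{-n}$. Also $\int L_vL_{v'}\,d\nu^{\otimes(n-1)}\le C^n$, by the bound on $p^j$. Hence
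\[
\Pp(|v^Tv'|>s)\le e^{-n}+2(eC)^ne^{-ps^2/2}.
\]
This is at most $3e^{-n}$ when $s$ is a large constant times $\sqrt{n/p}\le n^{-\eta/2}$. Summing (\ref{hybrid}) over $i$ gives
\[
\|\mathbf P_n-\mathbf P_0\|_{TV}\le Cn\big(n^{-\eta(k_0+1)/4}+e^{-n/2}\big)\longrightarrow0 .
\]
The panel is independent of the sample and has the same law in both models. The theorem follows. \qed

\subsection{Proof of Theorem \ref{th:test}}

\paragraph{Upper bound.} Let $J=\lceil n^{2/(4\gamma+1)}\rceil$. Let $(\chi_j)$ be an orthonormal basis of the piecewise polynomials of degree less than $\gamma$ on $J$ equal cells of $[0,\tau]$, and let $\Pi$ now denote the orthogonal projection onto this space. Its dimension is at most $CJ$, and $\|\Pi s_g-s_g\|_2\le CJ^{-\gamma}\le C\varrho_n$.

In group $g$, split $I_3$ into two halves. Let $\hat s_g'$ and $\hat s_g''$ be the averages over these halves of the functions
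\[
\frac{\delta_i\mathbf 1\{X_i\le\tau\}}{\hat A_\tau\hat S(X_i)}\sum_j\chi_j(X_i)\chi_j ,
\]
where all quantities refer to group $g$. The test statistic is $\mathcal T=\langle\hat s_1'-\hat s_2',\hat s_1''-\hat s_2''\rangle$.

Given the preliminary estimators, the four averages are independent. They have means $\Pi\tilde s_g$, where $\tilde s_g=\alpha^{(g)}S/(\hat A_\tau\hat S)$, and covariance operators of norm at most $C/n$. With $\tilde\varrho=\|\Pi(\tilde s_1-\tilde s_2)\|_2$, the statistic $\mathcal T$ therefore has conditional mean $\tilde\varrho^2$ and conditional variance at most
\[
C(\tilde\varrho^2/n+J/n^2)\le C(\tilde\varrho^2\varrho_n^2+\varrho_n^4).
\]
Proposition \ref{prop} gives $\E\|\tilde s_g-s_g\|_2^2\le C\eps^2\le C\varrho_n^2$, hence $\E(\tilde\varrho-\varrho)^2\le C\varrho_n^2$. By Chebyshev's inequality, there is $C_2$ such that, with probability at least $1-\eta/2$,
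\[
|\mathcal T-\varrho^2|\le C_2(\varrho\varrho_n+\varrho_n^2).
\]
The test that rejects when $\mathcal T>C_2\varrho_n^2$ has the stated property for $C$ large enough.

\paragraph{Lower bound.} In both groups, let $Z$ be standard Gaussian and let the censoring time equal $\tau$. Give group $2$ the baseline $1$ and the regression vector $0$. In group $1$ we use the two constructions of Section \ref{sec:lower}.

The models $(1,rv)$ satisfy $\varrho=0$. The model $(\alpha^{[r]},0)$ satisfies $\varrho\ge cr^2$, because its normalized baseline is $\tau^{-1}\{1+r^2(\tau/2-t)+O(r^4)\}$. For $r^2=c(1\wedge\sqrt p/n)$, it is within total variation distance $1/2$ of the mixture of the former models.

The baselines $\alpha^\zeta$ satisfy $\varrho=\|\alpha^\zeta-1\|_2/\tau\ge c\lambda$. By (\ref{cube}), the $\chi^2$ divergence of their uniform mixture from the model with baseline $1$ satisfies
\[
1+\chi^2=\E\Big(1+\lambda^2\sum_j\zeta_j\zeta_j'\int_0^\tau\phi_j^2(t)e^t\,dt\Big)^n\le\exp(Cn^2\lambda^4/J),
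\]
where $\zeta,\zeta'$ are independent and uniform. This is at most $2$ for $J\asymp n^{2/(4\gamma+1)}$ and $\lambda=cJ^{-\gamma}$ with $c$ small. The total variation distance is again at most $1/2$. Taking the larger of the two separations ends the proof. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\item Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Coolen, A. C. C., Barrett, J. E., Paga, P. and Perez-Vicente, C. J. (2017). Replica analysis of overfitting in regression models for time-to-event data. \emph{J. Phys. A} 50.
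\item Cox, D. R. (1972). Regression models and life-tables. \emph{J. Roy. Statist. Soc. B} 34.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101.
\item Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. \emph{J. Roy. Statist. Soc. B} 79.
\item Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39.
\item Guilloux, A., Lemler, S. and Taupin, M.-L. (2015a). Adaptive kernel estimation of the baseline function in the Cox model, with high-dimensional covariates. arXiv:1507.01397.
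\item Guilloux, A., Lemler, S. and Taupin, M.-L. (2015b). Adaptive estimation of the baseline hazard function in the Cox model by model selection, with high-dimensional covariates. arXiv:1503.00226.
\item Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.} 41.
\item Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.} 2.
\item Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Statist.} 4.
\item Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.
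\item Lacour, C. and Massart, P. (2016). Minimal penalty for Goldenshluger--Lepski method. \emph{Stochastic Process. Appl.} 126.
\item Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19.
\item Pal Choudhury, P. et al. (2020). iCARE: an R package to build, validate and apply absolute risk models. \emph{PLoS ONE} 15.
\item Ramlau-Hansen, H. (1983). Smoothing counting process intensities by means of kernel functions. \emph{Ann. Statist.} 11.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vaupel, J. W., Manton, K. G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography} 16.
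\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
\item Ye, H., Zhang, X. and Zhou, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.
\end{list}

\end{document}
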